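# Necessary and Sufficient Data-Driven Safety Certificates for Unknown Networks of Arbitrary Size with Switching Topology

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study safety control of networks built from finitely many classes of unknown polynomial subsystems, each observed through one noisy trajectory that satisfies a rank condition. We give a compositional data-driven condition that is *necessary and sufficient* for robust safety in a bounded open set, when safety must hold for any number of copies of each subsystem, under arbitrary rewiring among copies, and for all data-consistent, possibly time-varying, parameters. The local certificates are minima of finitely many quadratics and are eventually periodic in time. Their controllers respect input constraints and read only the local state and a common clock. They come arbitrarily close to the best size-independent safety margin of all centralized sampled controllers, and of all nonanticipative controllers when the coupling matrices are known. Relative to controllers that know the true constant model, the loss is at most proportional to the noise bound. The converse applies beyond an explicit, doubly exponential number of copies, and we prove that a double exponential is unavoidable. A finite search finds the certificates. Its cost does not depend on the number of copies, but is exponential in the total size of the local grids.

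**Index Terms:** Data-driven safety certificates, converse theorems, decentralized control, switching topologies, formal methods

## I. Introduction

Large networks such as power grids and vehicle fleets must respect safety constraints although their models are uncertain and their links change. Barrier certificates [2] prove safety without computing trajectories, and compositional methods replace one high-dimensional certificate by many local ones.

Akbarzadeh, Samari, Nejati and Lavaei [1] carried out this program from noisy data. Their main theorem obtains a quadratic control sub-barrier certificate (CSBC) and a polynomial controller for each unknown subsystem from a sum-of-squares (SOS) program. A small-gain test, applied afterwards, gives a certificate for the network.

**Remaining Impediments.** The conditions of [1] are sufficient only. When they fail, the cause may be the data, the quadratic template, the small-gain test or decentralization itself. They also require known coupling matrices and do not enforce input constraints. Their unsafe set is a Cartesian product, so they exclude only that all subsystems are unsafe at once.

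Other data-driven results also give sufficient conditions. Nonquadratic certificates for single systems appear in [3], [4]. Safety is verified for infinite networks of unknown topology in [5] and for monotone networks in [6]. The recent work [7] stabilizes infinite networks with unknown couplings and changing links, and also handles noisy state measurements, which we do not treat. The survey [8, Research Avenue 7] lists certificates for unknown and dynamic topologies as an open direction.

Converse barrier theorems [9], [10] produce a certificate on the full state space, which need not decompose. The closest compositional converse we know is [11]: under a regularity condition, a given product set is invariant exactly when its factors are. This does not tell us whether a network that can be kept safe admits local certificates at all.

**Main Findings.** We settle this question for robust guarantees that are uniform in the number of copies of each subsystem and in the wiring among them.

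1. *Clocked CSBCs*, whose conditions are explicit in the data, yield decentralized safety controllers (Theorem 1). They allow unknown couplings, input constraints and any bounded open safe set. The conditions of [1] produce such a certificate whenever the associated level sets and inputs respect the state and input sets (Proposition 1).
2. Conversely, if a centralized controller achieves a safety margin for sufficiently many copies, then clocked CSBCs achieve almost the same margin (Theorem 2). The controller may be any nonanticipative one if the couplings are known, and any sampled one otherwise. Parameters may vary in time within the data-consistent set. Corollary 1 treats the constant true model.
3. The number of copies needed is doubly exponential in a power of the inverse accuracy, and a double exponential is necessary (Theorem 3).

Section V shows that neither the clock nor discontinuous feedback can be dispensed with. The converse makes no claim about one network with one fixed wiring.

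Several ingredients are borrowed. The ellipsoid of consistent models is described in [12]. Time-varying local invariant sets are used in [13], [14], and periodic safety schedules for monotone systems in [15]. Our passage from a tube to a feedback adapts the extremal shift of Krasovskii and Subbotin [16]. Letting many copies imitate one another is a technique from finite-state reconfigurable networks [17], [18]. Our lower bound adapts the combination of halving and counting in [19].

## II. System Description

### A. Notation

We write $\|\cdot\|$ for the Euclidean and induced norms, $Z^\dagger$ for the pseudoinverse, $[x;y]$ for vertical stacking and $\mathbf 1$ for the all-ones vector. Vector inequalities are componentwise, $\nabla$ is the gradient in $x$, and $\mathbb N=\{0,1,\dots\}$.

### B. Individual Subsystems

There are $Q$ classes of subsystems. Class $i$ has state $x_i\in\mathbb R^{n_i}$ and dynamics

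$$\dot x_i=f_i(x_i,\nu_i,w_i,\Omega_i):=\Omega_iz_i+D_iw_i,\qquad z_i=[\mathcal M_i(x_i);\nu_i;C_iw_i].\tag{1}$$

Here $\mathcal M_i$ is a known vector of monomials, and $\nu_i$ lies in a nonempty compact convex set $U_i$. The internal input $w_i$ consists of finitely many *ports* $w_{i\ell}$. Port $\ell$ carries a state of a known class $j(i,\ell)$, which may be $i$ itself.

The matrix $\Omega_i=[A_i\ B_i\ E_i]$ is unknown, while $C_i,D_i$ are known. The *couplings are known* if the block $C_iw_i$ is absent for every $i$, as in [1]. Fully unknown couplings correspond to $C_i=I$, $D_i=0$.

Sample one trajectory of class $i$, generated by the true matrix $\Omega_i^\circ$. Let the columns of $\mathcal Z_i$ be the samples of $z_i$, and let those of $\mathcal Y_i$ be the noisy samples of $\dot x_i-D_iw_i$. Then $\mathcal Y_i=\Omega_i^\circ\mathcal Z_i+\Gamma_i$ with unknown noise $\Gamma_i$.

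**Assumption 1.** Each $\mathcal Z_i$ has full row rank, and $\Gamma_i\Gamma_i^\top\preceq\Xi_i\Xi_i^\top$ for a known $\Xi_i$.

This assumption is in force throughout. The set of data-consistent matrices is

$$\Sigma_i=\{\Omega:(\mathcal Y_i-\Omega\mathcal Z_i)(\mathcal Y_i-\Omega\mathcal Z_i)^\top\preceq\Xi_i\Xi_i^\top\}.$$

### C. Interconnected Network

**Definition 1.** The network $\Theta^r$ has $r\ge1$ *units* of each class, with

$$\dot x_i^a=f_i(x_i^a,\nu_i^a,w_i^a,\Omega_i^a(t))+d_i^a(t),\qquad w_{i\ell}^a=\sum_{b=1}^r\Lambda_{i\ell}^{ab}(t)\,x_{j(i,\ell)}^b,\qquad a=1,\dots,r.$$

A *$\delta$-environment* consists of initial states $x_i^a(0)\in X_{0_i}$ and of measurable signals: parameters $\Omega_i^a(t)\in\Sigma_i$, disturbances with $\|d_i^a(t)\|\le\delta$, and row-stochastic wiring matrices $\Lambda_{i\ell}(t)$.

The initial sets $X_{0_i}\subseteq X_i$ are nonempty and compact, and the state sets $X_i$ are compact and convex. The safe set is an open set $\mathcal S\subseteq X:=\prod_iX_i$. For $\delta\ge0$, put

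$$\mathcal S_\delta=\{x:\ x'\in\mathcal S\text{ whenever }\max_i\|x_i'-x_i\|\le\delta\}.$$

A *controller* maps environments to measurable inputs $\nu_i^a(t)\in U_i$. Consider two environments with equal initial states. The controller is *nonanticipative* if agreement of the environments on $[0,t]$ implies agreement of the inputs on $[0,t]$, both almost everywhere. It is *sampled* if, for some $\tau>0$ and all $k\in\mathbb N$, agreement on $[0,k\tau]$ implies agreement of the inputs on $[0,(k+1)\tau]$. Sampled controllers are nonanticipative.

**Definition 2.** A controller is *admissible* if it is sampled, or if it is nonanticipative and the couplings are known. It *attains margin $\delta$* on $\Theta^r$ if, in every $\delta$-environment, the solution exists for all $t\ge0$ and

$$(x_1^{a_1}(t),\dots,x_Q^{a_Q}(t))\in\mathcal S_\delta\quad\text{for all }t\ge0\text{ and all }a_1,\dots,a_Q.$$

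Let $\delta_r$ be the supremum of the margins attained on $\Theta^r$ by admissible controllers, or $0$ if there are none.

An admissible controller may be centralized, have unlimited memory and depend on $r$. With known couplings it may even read the current parameters, disturbances and wiring.

**Remark 1.** The network of [1] is $\Theta^1$ with constant parameters and no disturbance. A ring of identical subsystems is also obtained with $Q=1$ and a cyclic permutation as wiring. The choice $\mathcal S=\prod_i\mathcal S_i$ requires *every* unit to be safe. The specification of [1], with closed unsafe sets $X_{u_i}$, corresponds to $\mathcal S=\operatorname{int}X\setminus\prod_iX_{u_i}$.

### D. Clocked Control Sub-Barrier Certificates

For a tuple $R=(R_1,\dots,R_Q)$ of nonempty compact sets, let $W_i(R)=\prod_\ell R_{j(i,\ell)}$ and

$$H_i(x,y,R)=\min_{\nu\in U_i}\ \max_{w\in W_i(R),\ \Omega\in\Sigma_i}y^\top f_i(x,\nu,w,\Omega).\tag{2}$$

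We divide time into slots of length $h>0$ and write $t=kh+s$.

**Definition 3.** For $k\in\mathbb N$, let $\mathbb B_i^k:[0,h]\times\mathbb R^{n_i}\to\mathbb R$ be the minimum of finitely many $C^1$ *pieces*, where the families of pieces are eventually periodic in $k$. Put $R_i^k(s)=\{x:\mathbb B_i^k(s,x)\le0\}$. These functions are *clocked CSBCs*, or a *certificate*, *with margin $\delta\ge0$* if the following hold for all $i,k,s$.

- **(C1)** $X_{0_i}\subseteq R_i^0(0)$ and $R_i^k(h)\subseteq R_i^{k+1}(0)$.
- **(C2)** $\emptyset\ne\prod_iR_i^k(s)\subseteq\mathcal S_\delta$.
- **(C3)** If $\mathsf b$ is a piece of $\mathbb B_i^k$ and $\mathsf b(s,x)=\mathbb B_i^k(s,x)=0$, then
$$\Phi_{\mathsf b}(s,x):=\partial_s\mathsf b+H_i(x,\nabla\mathsf b,R^k(s))+\delta\|\nabla\mathsf b\|<0.$$

Let $\delta^\star$ be the supremum of the margins of certificates, or $0$ if there are none.

**Remark 2.** By (C2), the graph of $s\mapsto R_i^k(s)$ is a compact subset of $[0,h]\times X_i$. Hence $\Phi_{\mathsf b}$ is upper semicontinuous, and its maximum over the compact set in (C3) is negative. Only finitely many distinct slots occur and $\mathcal S$ is open, so every certificate also has a slightly larger margin.

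> **Problem Formulation.** From the data alone, determine the best margin that can be attained on $\Theta^r$ for all $r$. Construct decentralized controllers, independent of $r$, that approach it.

## III. Data-Driven Design of CSBCs and Local Controllers

We first remove the unknown matrices from (2), using the parametrization of [12].

**Lemma 1.** Let $\Pi_i=\Xi_i\Xi_i^\top-\mathcal Y_i(I-\mathcal Z_i^\dagger\mathcal Z_i)\mathcal Y_i^\top$. Then $\Pi_i\succeq0$, the set $\Sigma_i$ is compact and convex, and

$$\max_{\Omega\in\Sigma_i}y^\top f_i(x,\nu,w,\Omega)=\Psi_i(x,\nu,w,y):=y^\top(\mathcal Y_i\mathcal Z_i^\dagger z_i+D_iw)+\|\Pi_i^{1/2}y\|\,\|\mathcal Z_i^\dagger z_i\|.\tag{3}$$

*Proof.* Drop the index and put $\hat\Omega=\mathcal Y\mathcal Z^\dagger$. The two terms of $\mathcal Y-\Omega\mathcal Z=(\hat\Omega-\Omega)\mathcal Z+\mathcal Y(I-\mathcal Z^\dagger\mathcal Z)$ have orthogonal row spaces. Thus $\Omega\in\Sigma$ exactly when

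$$(\Omega-\hat\Omega)\mathcal Z\mathcal Z^\top(\Omega-\hat\Omega)^\top\preceq\Pi.$$

Since $\Omega^\circ\in\Sigma$, we have $\Pi\succeq0$, and therefore

$$\Sigma=\{\hat\Omega+\Pi^{1/2}O(\mathcal Z\mathcal Z^\top)^{-1/2}:\|O\|\le1\}.$$

Maximize over $O$ and use $\|(\mathcal Z\mathcal Z^\top)^{-1/2}z\|=\|\mathcal Z^\dagger z\|$. ∎

Given a certificate and an integer $m\ge1$, define a controller with sampling period $h/m$. At a sampling time $kh+s$ with $0\le s<h$, a unit of class $i$ in state $x$ selects a piece with $\mathsf b(s,x)=\mathbb B_i^k(s,x)$. Until the next sample it applies

$$\nu\in\arg\min_{\nu\in U_i}\ \max_{w\in W_i(R^k(s))}\Psi_i(x,\nu,w,\nabla\mathsf b(s,x)).\tag{4}$$

This is a convex program. Its only online inputs are the time and the unit's own state.

**Theorem 1.** Given a certificate with margin $\delta$, there is $m_0$ such that, for every $m\ge m_0$ and every $r$, the controller (4) attains margin $\delta$ on $\Theta^r$.

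*Proof.* Let $\bar F$ bound $\|f_i\|+\delta$ when the state and the ports are within distance $1$ of their state sets. Let $\tau=h/m$ satisfy $\bar F\tau<1$. Suppose that all units lie in their sets $R_i^k(s)$ at a sampling time. Then no unit moves by more than $\bar F\tau$ before the next sample. Each port therefore stays within $\bar F\tau$ of the convex hull of the corresponding set $R_j^k(s)$.

We claim that, for large $m$, all units also lie in $R_i^k(s')$ for $s'\in[s,s+\tau]$. Otherwise there are violating units for a sequence $m\to\infty$, where $r$ and the environment may vary. After passing to a subsequence, the class $i$, the functions $\mathbb B_1^k,\dots,\mathbb B_Q^k$ and the selected piece $\mathsf b$ are fixed, and the sample points $(s_m,x_m)$ converge to some $(s,x)$.

We have $\mathsf b=\mathbb B_i^k\le0$ at the sample point and $\mathsf b\ge\mathbb B_i^k>0$ at the violation. Both points tend to $(s,x)$, so $\mathsf b(s,x)=\mathbb B_i^k(s,x)=0$. By (C3), $\Phi_{\mathsf b}(s,x)<0$.

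Since $f_i$ is affine in $w$, passing to convex hulls does not change the maximum in (4). Uniform continuity then gives

$$\tfrac{d}{dt}\mathsf b\le\Phi_{\mathsf b}(s_m,x_m)+o(1)$$

along the unit's trajectory, almost everywhere on the sampling interval. By upper semicontinuity, the right side is negative for large $m$. This contradicts the increase of $\mathsf b$ and proves the claim.

By (C1) and induction, all units remain in their sets forever. Condition (C2) finishes the proof. ∎

### A. Computation of Quadratic CSBCs

The SOS program of [1] is a convex way to look for special clocked CSBCs. It assumes known couplings and $\mathcal M_i(x)=\Upsilon_i(x)x$. Write $\mathcal Z_i=[\mathcal N_i;\mathcal U_i]$. The program [1, Thm. 2] seeks $P_i\succ0$, a polynomial matrix $\mathcal H_i(x)$ and positive constants such that, on $X_i$,

$$\begin{gathered}\mathcal N_i\mathcal H_i=\Upsilon_iP_i^{-1},\qquad V_i(x):=x^\top P_ix\ge\phi_i\|x\|^2,\\ \mathcal Y_i\mathcal H_i+\mathcal H_i^\top\mathcal Y_i^\top+\mu_i\Xi_i\Xi_i^\top+\mu_i^{-1}\mathcal H_i^\top\mathcal H_i+\pi_iI+\varepsilon_iP_i^{-1}\preceq0.\end{gathered}\tag{5}$$

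It also requires $V_i\le\gamma_i$ on $X_{0_i}$ and $V_i\ge\beta_i$ on $X_{u_i}$.

Let $\Delta_{ij}$ be $\|D_i\|^2/(\pi_i\phi_j)$ times the number of ports of class $i$ fed by class $j$. Put $\mathcal A=\Delta-\operatorname{diag}(\varepsilon_i)$ and $\lambda(t)=e^{\mathcal At}[\gamma_1;\dots;\gamma_Q]$. The compositional conditions of [1, Thm. 3] give

$$\mathbf 1^\top\mathcal A<0,\qquad\textstyle\sum_i\gamma_i<\sum_i\beta_i.\tag{6}$$

**Proposition 1.** Assume (5), $V_i\le\gamma_i$ on $X_{0_i}$, and $\mathcal U_i\mathcal H_i(x)P_ix\in U_i$ on $X_i$. A certificate with positive margin exists in each of the following cases.

(a) $\mathcal A$ is Hurwitz and $\prod_i\{V_i\le\lambda_i(t)\}\subseteq\mathcal S$ for all $t\ge0$.

(b) Condition (6) holds, $V_i\ge\beta_i$ on $X_{u_i}$, $\mathcal S=\operatorname{int}X\setminus\prod_iX_{u_i}$, and $\{V_i\le\lambda_i(t)\}\subseteq\operatorname{int}X_i$ for all $i$ and $t\ge0$.

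The last inclusion is not stated in [1]. Some requirement of this kind is needed, because (5) gives no information outside $X_i$.

*Proof.* (a) Put $y=P_ix$ and $\nu=\mathcal U_i\mathcal H_iy$, so that $z_i=\mathcal Z_i\mathcal H_iy$. For each $\Omega\in\Sigma_i$ we have $\Omega z_i=(\mathcal Y_i-\Gamma)\mathcal H_iy$ with $\Gamma\Gamma^\top\preceq\Xi_i\Xi_i^\top$. Young's inequality and (5) give, on the state sets,

$$\nabla V_i^\top f_i\le-\varepsilon_iV_i(x)+\frac{\|D_i\|^2}{\pi_i}\sum_\ell\frac{V_{j(i,\ell)}(w_\ell)}{\phi_{j(i,\ell)}}.\tag{7}$$

The matrix $\mathcal A$ is Metzler and Hurwitz. Hence $0\le\lambda(t)\to0$ and $u:=-\mathcal A^{-1}\mathbf 1>0$. The union over $t$ of the products in (a) is a compact subset of $\mathcal S$. For small $\theta>0$, the inclusion in (a) therefore persists with $\lambda(t)+2\theta u$ in place of $\lambda(t)$.

Choose $h>0$ with $\lambda(h)\le\theta u$, and set

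$$\mathbb B_i^0=V_i-\lambda_i(s)-\theta u_i,\qquad\mathbb B_i^k=V_i-2\theta u_i\quad(k\ge1).$$

Conditions (C1) and (C2) hold with $\delta=0$, and (7) gives $\Phi_{\mathsf b}\le-\theta$ on the zero level sets. Remark 2 yields a positive margin.

(b) By (6), the Metzler matrix $\mathcal A$ is Hurwitz and $\sum_i\lambda_i(t)\le\sum_i\gamma_i<\sum_i\beta_i$. The products in (a) thus avoid $\prod_iX_{u_i}$, and (a) applies. ∎

Under these provisos, the conditions of [1] already imply safety for all sizes, wirings and time-varying consistent parameters. This is the property that Section IV characterizes.

**Remark 3.** In [1], only $\mathcal N_i$ must have full row rank. To meet Assumption 1, take a rank factorization $\mathcal U_i(I-\mathcal N_i^\dagger\mathcal N_i)=T_i\mathcal V_i$ and substitute $\nu_i=\mathcal U_i\mathcal N_i^\dagger\mathcal M_i(x_i)+T_i\nu_i'$. The resulting subsystem has input $\nu_i'$, on which the input constraint is now placed. Its data matrix $[\mathcal N_i;\mathcal V_i]$ has full row rank, and (5) is unchanged.

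## IV. Completeness of the Compositional Construction

Fix $0\le\delta'<\delta$. Choose $F$ and $L\ge1$ such that

$$\|f_i\|+\delta\le F,\qquad\|f_i(x,\nu,w,\Omega)-f_i(x',\nu,w',\Omega)\|\le L\max\{\|x-x'\|,\max_\ell\|w_\ell-w'_\ell\|\}$$

for all $i$, $\nu\in U_i$, $\Omega\in\Sigma_i$, and all states and ports in their state sets. Define

$$\alpha=\frac{\delta-\delta'}{35F}\le\frac1{35},\qquad\eta=\frac{\alpha F}{L},\qquad h=\frac{\alpha\eta}{F},\qquad g=\alpha Fh.\tag{8}$$

Let $\mathcal G_i\subseteq X_i$ be a finite $g$-net, and let $\mathcal E_i$ be a finite $\alpha$-net of unit vectors for the unit sphere of $\mathbb R^{n_i}$. Put

$$N=\sum_i|\mathcal G_i|,\qquad N'=\max_i|\mathcal E_i|,\qquad r_0=N(N^2N')^{2^N}.$$

With $\bar n=\max_in_i$, the nets can be chosen so that $\log\log r_0=O(Q(\delta-\delta')^{-3\bar n})$. The implied constant depends only on $F$, $L$, $\bar n$ and the diameters of the $X_i$.

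The following theorem is the main result of the paper.

**Theorem 2.** Let Assumption 1 hold.

(i) Suppose that an admissible controller attains margin $\delta$ on $\Theta^r$ for one $r\ge r_0$. It suffices that it does so in environments whose wiring matrices are permutation matrices at all times. Then there is a certificate with margin $\delta'$ whose pieces are quadratic polynomials in $(s,x)$.

(ii) We have

$$\delta^\star=\inf_r\delta_r=\lim_{r\to\infty}\delta_r.$$

In particular, clocked CSBCs exist if and only if one positive margin can be attained on every $\Theta^r$ by admissible controllers.

### A. Proof of the Converse

The proof passes through a finite graph. The *label* of a point of $X_i$ is its nearest point in $\mathcal G_i$, with ties broken in a fixed order.

A *node* is a tuple $G$ of nonempty sets $G_i\subseteq\mathcal G_i$ with $\prod_iG_i\subseteq\mathcal S_{\delta-g}$. There is an *edge* $G\to G'$ if, for all $i$, $c\in G_i$ and $y\in\mathcal E_i$, some vector $v=v(c,y)$ satisfies

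$$c+hv\in G_i',\qquad\|v\|\le3F,\qquad y^\top v\ge H_i(c,y,G)+\delta-4\alpha F.\tag{9}$$

Let $G_i^0$ be the set of labels of points of $X_{0_i}$. A *lasso* is a path that starts at $G^0$ and repeats a node.

**Lemma 2.** Under the hypothesis of Theorem 2(i), a lasso exists.

*Proof.* Put $M_k=(N^2N')^{2^N-k}$. We build an environment slot by slot, together with tuples $G^0,\dots,G^{2^N}$, such that

$$\text{at time }kh,\text{ each }c\in G_i^k\text{ is the label of at least }M_k\text{ units of class }i.\tag{10}$$

Since $r\ge NM_0$, the initial states can be chosen so that (10) holds for $k=0$.

By nonanticipativity, later choices do not alter the trajectory already built. That trajectory meets the requirement of Definition 2. Hence all units remain in their state sets and have speed at most $F$, and (10) implies that $G^k$ is a node. Assume (10) for some $k<2^N$. In Steps 1 and 2, labels refer to time $kh$.

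*Step 1: Teams and wiring.* For each $i$, $c\in G_i^k$ and $y\in\mathcal E_i$, select a *team* of $NM_{k+1}$ units of class $i$ with label $c$. The teams can be disjoint because $N'NM_{k+1}\le M_k$.

Class $i$ has at most $N^2N'M_{k+1}=M_k$ team members. So, for each port $\ell$ and each $\bar c\in G^k_{j(i,\ell)}$, we can assign to these members distinct source units with label $\bar c$.

Suppose that each member *requests* a tuple $\bar w\in W_i(G^k)$. Connect its port $\ell$ to its assigned source with label $\bar w_\ell$. For each port this map is injective, so it extends to a permutation by a fixed rule. Thus any measurable choice of requests is realized by measurable permutation wirings. Units outside the teams receive fixed parameters in $\Sigma_i$ and no disturbance.

*Step 2: Pushing a team in its direction.* For a member of team $(c,y)$, set $d=\delta y$. We choose its request $\bar w(t)$ and parameter $\Omega(t)$ so that

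$$y^\top f_i(c,\nu(t),\bar w(t),\Omega(t))\ge H_i(c,y,G^k)\tag{11}$$

almost everywhere in the slot, where $\nu(t)$ is the input that the controller gives this member.

Suppose that the couplings are known. The function $y^\top\Omega[\mathcal M_i(c);\nu]$ is affine in each of $\Omega$ and $\nu$, and $\Sigma_i$ and $U_i$ are compact and convex. By the minimax theorem it has a saddle point. Take its $\Omega$-component, and take $\bar w$ maximizing $y^\top D_i\bar w$ over $W_i(G^k)$. These constant choices satisfy (11) for every input.

Otherwise the controller is sampled. Split the slot at its sampling times. On each resulting interval, all inputs are determined by the part of the environment already built. Choose $(\bar w(t),\Omega(t))$ to maximize the left side of (11), as a Borel function of $\nu(t)$. Such a selection exists because a continuous function is maximized over a fixed compact set. Then (11) follows from (2).

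*Step 3: The next node.* During the slot, every unit stays within $g+Fh\le2\eta$ of the label it had at time $kh$. By (11), each member of team $(c,y)$ satisfies

$$y^\top\dot x\ge H_i(c,y,G^k)+\delta-2L\eta=H_i(c,y,G^k)+\delta-2\alpha F.$$

At time $(k+1)h$, at least $M_{k+1}$ members of the team share a label $c'$. The vector $v=(c'-c)/h$ differs from the mean velocity of such a member by at most $2g/h=2\alpha F$. It therefore satisfies both inequalities in (9).

Let $G_i^{k+1}$ consist of these labels $c'$, one for each team of class $i$. Then (10) holds for $k+1$, and $G^k\to G^{k+1}$ is an edge. There are at most $2^N$ nodes, so two of $G^0,\dots,G^{2^N}$ coincide. ∎

**Lemma 3.** Every lasso yields a certificate with margin $\delta'$ and quadratic pieces.

*Proof.* Unroll the lasso into an eventually periodic path $(G^k)_{k\in\mathbb N}$, and fix the vectors in (9) for each edge. In slot $k$, class $i$ has the pieces

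$$\mathsf b_{c,y}(s,x)=\|x-c-\sigma(s)v(c,y)\|^2-\varrho(s)^2,\qquad c\in G_i^k,\ y\in\mathcal E_i,\tag{12}$$

where

$$\sigma(s)=\alpha h+(1-\alpha)s\in(0,h],\qquad\varrho(s)=\eta+3\alpha F(h-s).$$

*Condition (C1).* At $s=0$, the ball $\{\mathsf b_{c,y}\le0\}$ contains the ball of radius $\eta$ about $c$. At $s=h$, it is the ball of radius $\eta$ about $c+hv(c,y)\in G_i^{k+1}$. Since $g\le\eta$, (C1) follows.

*Condition (C2).* Every point of $\{\mathsf b_{c,y}\le0\}$ is within

$$\eta+3\alpha Fh+3Fh\le(1+6\alpha)\eta\le2\eta\tag{13}$$

of $c$. Since $g+2\eta\le3\alpha F<\delta-\delta'$, we obtain $\prod_iR_i^k(s)\subseteq\mathcal S_{\delta'}$. In particular, $R_i^k(s)\subseteq X_i$.

*Condition (C3).* Let $\mathsf b=\mathsf b_{c,y}$ and suppose $\mathsf b(s,x)=\mathbb B_i^k(s,x)=0$. Put $v=v(c,y)$ and write $x-c-\sigma v=\varrho e$ with $\|e\|=1$. Choose $y^*\in\mathcal E_i$ with $\|y^*-e\|\le\alpha$, and put $v^*=v(c,y^*)$ and $H^*=H_i(c,y^*,G^k)$.

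The piece $\mathsf b_{c,y^*}$ is nonnegative at $(s,x)$, so $\|\varrho e-\sigma(v^*-v)\|\ge\varrho$. Since $\sigma>0$, expanding the square gives

$$e^\top(v^*-v)\le\frac{\sigma\|v^*-v\|^2}{2\varrho}\le\frac{36F^2h}{2\eta}=18\alpha F.$$

Combining this with (9),

$$e^\top v\ge y^{*\top}v^*-21\alpha F\ge H^*+\delta-25\alpha F.$$

By (13), $x$ is within $2\eta$ of $c$, and every point of $R_j^k(s)$ is within $2\eta$ of $G_j^k$. Using the minimizer for $H^*$ in (2), we get

$$H_i(x,e,R^k(s))\le H^*+2L\eta+\alpha F=H^*+3\alpha F.$$

Finally, $\nabla\mathsf b=2\varrho e$ and $\partial_s\mathsf b=2\varrho\,(3\alpha F-(1-\alpha)e^\top v)\le2\varrho\,(6\alpha F-e^\top v)$. With margin $\delta'$ in (C3), it follows that

$$\frac{\Phi_{\mathsf b}(s,x)}{2\varrho}\le6\alpha F-e^\top v+H_i(x,e,R^k(s))+\delta'\le34\alpha F-(\delta-\delta')=-\alpha F<0.\qquad∎$$

*Proof of Theorem 2.* Part (i) follows from Lemmas 2 and 3.

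For (ii), the controller (4) is sampled, so Theorem 1 gives $\delta_r\ge\delta^\star$ for all $r$. Take any $\delta>\delta'>\delta^\star$. By (i), no admissible controller attains margin $\delta$, and hence any larger margin, when $r\ge r_0$. Thus $\limsup_r\delta_r\le\delta^\star$. By Remark 2, a certificate exists exactly when $\delta^\star>0$. ∎

We next compare with controllers that know the true model. Let $\delta_r^\circ$ be the supremum of the margins attained by nonanticipative controllers on $\Theta^r$ when every unit of class $i$ has the constant matrix $\Omega_i^\circ$, or $0$ if there are none. Put $\delta^\circ=\inf_r\delta_r^\circ$.

**Corollary 1.** Let $\varkappa=2\max_i\big(\|\Xi_i\|\max\|\mathcal Z_i^\dagger z_i\|\big)$, where the inner maximum is over the state and input sets. Whether or not the couplings are known,

$$\delta^\circ-\varkappa\le\delta^\star\le\delta^\circ.$$

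*Proof.* With $\Psi_i$ read as the left side of (3), Theorems 1 and 2 use only that $\Sigma_i$ is nonempty, compact and convex. Apply them to the single true model, with $E_i^\circ C_i$ absorbed into $D_i$. This shows that $\delta^\circ$ is the supremum of the margins of certificates for the corresponding function $H_i^\circ$.

By Lemma 1 and $\Pi_i\preceq\Xi_i\Xi_i^\top$, the quantity $y^\top f_i$ varies over $\Sigma_i$ by at most $\varkappa\|y\|$. Hence $H_i^\circ\le H_i\le H_i^\circ+\varkappa\|y\|$ on the state sets. A certificate for $H_i$ is therefore one for $H_i^\circ$. A certificate for $H_i^\circ$ with margin $\delta\ge\varkappa$ is one for $H_i$ with margin $\delta-\varkappa$. ∎

The proof of Theorem 2 gives the following procedure.

> **Algorithm 1.** *Input:* the data, the sets $X_{0_i},X_i,U_i,\mathcal S$, and $0\le\delta'<\delta$.
>
> 1. Form $\Psi_i$ by (3), the constants (8), and the nets.
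> 2. Search the graph defined by (9) for a lasso.
> 3. If one exists, return the certificate (12) and the controllers (4), with margin $\delta'$.
> 4. Otherwise report that no admissible controller attains margin $\delta$ on any $\Theta^r$ with $r\ge r_0$.

**Remark 4.** For rational data and semialgebraic sets with rational coefficients, the node and edge tests are decidable by quantifier elimination. Repeated calls then approximate $\delta^\star$ to any accuracy. The search never forms $\Theta^{r_0}$, but it may visit $2^N$ nodes. The cheaper test in Proposition 1 should therefore be tried first.

### B. The Required Network Size

The next theorem shows that a double exponential in $r_0$ is necessary. With $\delta'=0$ and $\delta=1/(1000m)$, any threshold for which Theorem 2(i) holds must be at least $2^{2^m}$.

**Theorem 3.** There are three fixed polynomial classes, with fixed $X_i,U_i$, known couplings and noise-free data, with the following property. For every integer $m\ge7$, there are finite initial sets and an open semialgebraic safe set for which no certificate exists, although $\delta_r\ge1/(1000m)$ for all $r<2^{2^m}$.

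*Proof.* We construct a game in which followers must pass a gate that is open to only half of them in each round. Counters impose a deadline after exponentially many rounds. Identify $\mathbb R^2$ with $\mathbb C$, and let $\xi,\zeta$ be complex and the other states real. The classes are

$$\begin{aligned}\text{leaders:}&\quad\dot\xi=\mathrm i\xi+\nu_1,\quad\dot a=\nu_2,\quad\dot\chi=\nu_3,\quad\dot b=b-b^3,\\ \text{counters:}&\quad\dot\zeta=\nu_4,\\ \text{followers:}&\quad\dot p=-p+w,\quad\dot q=\nu_5.\end{aligned}$$

Here $w$ is the $b$-component of a port fed by the leaders. We require $|\nu_1|\le1/2$ and bound the other inputs by $300$ in modulus. The state sets bound each coordinate by $4$ in modulus. Noise-free data make each $\Sigma_i$ a singleton.

Put $\kappa_j=1+j/m$ for $j=1,\dots,m$. The initial states are $(\xi,a,\chi,b)=(\mathrm i,1,0,\pm1)$, $\zeta=\kappa_je^{\mathrm i\pi/(2j)}$ for any $j$, and $p=q=0$. The safe set is defined by five open semialgebraic conditions.

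- **(S1)** $3/4<|\xi|<5/4$, and all other coordinates have modulus less than $4$.
- **(S2)** $|\zeta-\kappa_j\omega|<1/(4m)$ for some $j$ and some $\omega$ with $\omega^j=\xi/|\xi|$.
- **(S3)** If $\operatorname{Im}\xi\le0$, then $a\ne0$.
- **(S4)** If $q=1$, then $\operatorname{Im}\xi<0$ and $ap>-|a|/2$.
- **(S5)** If $\xi\in[0,\infty)$ and $q\le1$, then $|\chi-\kappa_j|<1/(4m)<|\zeta-\kappa_j|$ for some $j$.

For fixed $\xi$, the points $\kappa_j\omega$ in (S2) are at least $1/m$ apart. Let $K=\operatorname{lcm}(1,\dots,m)$. By [20], $K\ge2^m$ for $m\ge7$.

*No controller is safe for $r=2^K$.* Suppose that one attains margin $0$. Use all initial states and no disturbance, and fix one leader. By (S1), the continuous argument $\varphi$ of its coordinate $\xi$ increases from $\pi/2$ at a rate in $[1/3,5/3]$. By (S2) and continuity, a counter started with index $j$ stays within $1/(4m)$ of $\kappa_je^{\mathrm i\varphi/j}$.

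Round $k$ ends when $\varphi=2\pi k$. Initially all followers are *retained*. At the start of each round, split the retained followers into equal halves. Feed one half $w=1$ and the other $w=-1$ throughout the round.

When $\varphi$ reaches $(2k-1)\pi$, each of these followers has $wp>1/2$, and this persists until the round ends. Indeed, $wp\ge1-e^{-3\pi/10}$ in the first round, and $wp\ge1-2e^{-3\pi/5}$ in later ones. By (S3), the sign of $a$ is constant for $\varphi\in[(2k-1)\pi,2k\pi]$. By (S4), one of the two halves cannot reach $q=1$ during the round. Retain that half.

At $\varphi=2\pi K$, one follower still has $q<1$. For every $j$, some counter is within $1/(4m)$ of $\kappa_j$, because $j$ divides $K$. The leader's $\chi$ is within $1/(4m)$ of at most one $\kappa_j$, so (S5) fails for a suitable counter. This is a contradiction. By Theorem 1, no certificate exists.

*Margin $\delta=1/(1000m)$ is attained for $r<2^K$.* The controller cancels the disturbance in every actuated coordinate. It keeps $\xi=e^{\mathrm i\varphi}$ and $\zeta=\kappa_je^{\mathrm i\varphi/j}$, where $\varphi=t+\pi/2$. The unactuated coordinates satisfy $|b|\le2$, $|p|\le3$ and $|\dot p|\le6$.

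In round $k\le K$, put $\varphi_k=(2k-1)\pi$ and act as follows.

1. At phase $\varphi_k-0.02$, choose a sign $\varsigma$ such that at least half of the followers with $q=0$ have $\varsigma p\ge0$.
2. By phase $\varphi_k-0.01$, move $a$ to $\varsigma$ in all leaders. If $k<K$, also move $\chi$ to some $\kappa_j$ with $j\nmid k$.
3. During $[\varphi_k+0.01,\varphi_k+0.02]$, move those followers from $q=0$ to $q=2$.

At all other times $a,\chi,q$ are held constant. After round $K$, every follower has $q=2$.

Now perturb each state by at most $\delta$. Conditions (S1) and (S2) persist, since $\kappa_j\omega$ moves by at most $4\delta$. Condition (S3) persists because $|a|=1$ except when $\operatorname{Im}\xi\ge\sin0.01$. Condition (S4) persists because a moving follower has $\varsigma p\ge-0.24$, while $a=\varsigma$ and $\operatorname{Im}\xi\le-\sin0.01$.

The premise of (S5) can hold only if $|\varphi-2\pi k|\le2\delta$ for some $1\le k<K$. The unperturbed $\chi$ then equals $\kappa_j$ with $j\nmid k$. Every perturbed counter is at distance at least $1/m-5\delta>1/(4m)$ from this $\kappa_j$. Hence (S5) persists as well. ∎

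## V. Case Study: Two Analytical Benchmarks

Both benchmarks use noise-free data. By Corollary 1, certificates for them continue to exist when the noise bound is small enough.

### A. Oscillator Network That Needs a Clock

Consider three planar classes,

$$\dot x_i=Jx_i+\nu_i,\quad\|\nu_i\|\le\tfrac12\quad(i=1,2),\qquad\dot x_3=-x_3+w_1-w_2,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},$$

where port $w_i$ is fed by class $i$. The initial states are $x_1=x_2=[1;0]$ and $x_3=0$. Safety means $3/4<\|x_1\|,\|x_2\|<5/4$ and $\|x_3\|<1/2$.

Take $h=2\pi$ and, in every slot,

$$\mathbb B_i=\|x_i-[\cos s;\sin s]\|^2-0.1^2\quad(i=1,2),\qquad\mathbb B_3=\|x_3\|^2-0.3^2.$$

On the zero level sets, $\Phi_{\mathsf b}/\|\nabla\mathsf b\|$ equals $\delta-0.5$ for the oscillators and $\delta-0.1$ for class 3. This is a certificate with any margin $\delta<0.1$.

No certificate has pieces that are eventually independent of $k$ and $s$. Suppose otherwise, and let $R_i$ be its eventual sets. By the proof of Theorem 1, oscillator trajectories eventually remain in $R_1$ and $R_2$. Their angular velocity is at least $1/3$. Hence there are $w_1\in R_1$ and $w_2\in R_2$ pointing in opposite directions, and $\|w_1-w_2\|>3/2$.

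Let $e=(w_1-w_2)/\|w_1-w_2\|$, and let $x$ maximize $e^\top x$ over $R_3$. Then $\mathbb B_3(x)=0$. A piece vanishing at $x$ has nonzero gradient by (C3), and this gradient is a positive multiple of $e$ by maximality. Now (C3) gives $e^\top x>\|w_1-w_2\|>3/2$, which contradicts (C2).

### B. Obstacle That Defeats Every Polynomial Controller

Consider one class without ports, with

$$\dot p=-p,\quad\dot q=\nu,\quad|\nu|\le1,\qquad X_0=\{2\}\times[-2,2],\qquad\mathcal S=(-5,5)^2\setminus\{(1,0)\}.$$

Take any locally Lipschitz feedback $\nu(t,p,q)\in[-1,1]$. Without disturbance, $p(\ln2)=1$, and $q(\ln2)$ depends continuously on $q(0)$. It is positive for $q(0)=2$ and negative for $q(0)=-2$, so some trajectory hits $(1,0)$. The conditions of [1] fail even without the input bound, since every centered ellipsoid containing $X_0$ contains $(1,0)$.

Yet margin $0.05$ is attained for every $r$. Cancel the disturbance in $q$, move $q$ away from zero at speed $1/2$ during $[0,1]$, and then hold it. If $q(0)=0$, move upward. We have $|p-2e^{-t}|\le0.05$, so $p>1.25$ for $t\le0.4$, while $0.2\le|q|\le2.5$ for $t\ge0.4$. By Theorem 2, clocked CSBCs exist with every margin below $0.05$.

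## VI. Conclusion

Clocked CSBCs characterize when noisy data guarantee robust safety for all network sizes, all rewirings among copies and all time-varying consistent parameters. For such guarantees, local feedback with a common clock approaches the optimal margin of admissible centralized controllers. Centralized control can keep an advantage up to a doubly exponential network size. Two questions remain open here: an exact characterization for constant unknown parameters, and system classes for which nearly optimal certificates can be computed in polynomial time.

## References

[1] O. Akbarzadeh, B. Samari, A. Nejati, and A. Lavaei, "From formal methods to data-driven safety certificates of unknown large-scale networks," arXiv:2508.09520, 2025.

[2] S. Prajna and A. Jadbabaie, "Safety verification of hybrid systems using barrier certificates," in *Proc. HSCC*, 2004.

[3] A. Luppi, A. Bisoffi, C. De Persis, and P. Tesi, "Data-driven design of safe control for polynomial systems," arXiv:2112.12664, 2021.

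[4] J. Zheng, T. Dai, J. Miller, and M. Sznaier, "Robust data-driven safe control using density functions," arXiv:2303.09004, 2023.

[5] M. Zaker, A. Nejati, and A. Lavaei, "Data-driven safety certificates of infinite networks with unknown models and interconnection topologies," arXiv:2507.10979, 2025.

[6] A. Alavi, M. Zamani, and S. Jafarpour, "Data-driven compositional safety verification of interconnected monotone systems," arXiv:2609.19396, 2026.

[7] M. Zaker, A. Mironchenko, A. Nejati, and A. Lavaei, "Data-driven global stabilization of unknown infinite networks," arXiv:2604.11024, 2026.

[8] B. Samari, A. Abate, A. Girard, M. Zamani, A. Nejati, and A. Lavaei, "Data-driven formal methods for complex dynamical systems: A survey," arXiv:2607.27908, 2026.

[9] S. Ratschan, "Converse theorems for safety and barrier certificates," arXiv:1701.03948, 2017.

[10] P. Mestres and J. Cortés, "Converse theorems for certificates of safety and stability," arXiv:2406.14823, 2024.

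[11] O. Cherkaoui Dekkaki, S. Belamfedel Alaoui, O. Reynaud, M. Maghenem, A. Iovine, and A. Saoud, "Invariance is compositional for continuous-time systems: From sleekness to Lebesgue density," arXiv:2609.36539, 2026.

[12] A. Bisoffi, C. De Persis, and P. Tesi, "Data-driven control via Petersen's lemma," *Automatica*, vol. 145, 2022.

[13] S. V. Raković, B. Kern, and R. Findeisen, "Practical set invariance for decentralized discrete time systems," in *Proc. IEEE CDC*, 2010.

[14] K. Ghasemi, S. Sadraddini, and C. Belta, "Compositional synthesis via a convex parameterization of assume-guarantee contracts," arXiv:2002.06494, 2020.

[15] S. Sadraddini and C. Belta, "Safety control of monotone systems with bounded uncertainties," in *Proc. IEEE CDC*, 2016.

[16] N. N. Krasovskii and A. I. Subbotin, *Game-Theoretical Control Problems*. Springer, 1988.

[17] G. Delzanno, A. Sangnier, R. Traverso, and G. Zavattaro, "On the complexity of parameterized reachability in reconfigurable broadcast networks," in *Proc. FSTTCS*, 2012.

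[18] N. Bertrand, P. Fournier, and A. Sangnier, "Playing with probabilities in reconfigurable broadcast networks," in *Proc. FoSSaCS*, 2014.

[19] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, and A. A. Godbole, "Controlling a population," *Logical Methods in Computer Science*, vol. 15, no. 3, 2019.

[20] M. Nair, "On Chebyshev-type inequalities for primes," *American Mathematical Monthly*, vol. 89, no. 2, pp. 126–129, 1982.
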